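# Local Updates with Slow Correction: Optimal Round Complexity for Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many distributed methods let each node run plain SGD on its own loss and apply all corrections at communication rounds. SlowMo, FedOpt and dual-slow estimation (DSE) are examples. We call such methods *slow*, and we determine their minimax round complexity for non-convex optimization, allowing any outer optimizer and any tuning of the local steps. With $N$ nodes, $\tau$ local steps, heterogeneity $\varsigma$ and noise variance $\sigma^2$, put $s=\varsigma+\sigma/\sqrt\tau$. Let $\Lambda$ bound the change of the Hessian over distance $s/\Lambda$. For an $L$-smooth objective with $L/\tau\le\Lambda\le2L$ and initial gap at most $\Delta$, where $\Delta\ge s^2/\Lambda$, reaching gradient norm $\epsilon\ll s$ takes
$$\Theta\Big(\frac{\Lambda\Delta}{\epsilon^2}+\frac{\Lambda\Delta\sigma^2}{N\tau\epsilon^4}\Big)$$
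rounds. A new algorithm attains this bound by starting local SGD far from the current point and shrinking the result. The first term of the lower bound holds even when all sample losses have the same Hessian. On those problems, correcting inside the local loop is faster than every slow method by a factor of up to $\tau$. We also prove a separation for convex problems.

## 1 Introduction

We consider $N$ nodes that jointly solve
$$\min_{x\in\mathbb R^d}F(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}f_i(x;\xi).\tag{1}$$
To save communication, each node takes $\tau$ local steps per round. Heterogeneity and noise make these steps drift away from the descent path of $F$.

There are two ways to respond. One corrects each local step with information from the other nodes. The other leaves the local steps alone and processes their outcome once per round. The DSE methods of Luo et al. [1] take the second route, applying gradient tracking to the accumulated updates. Their bounds nevertheless retain a term of order $L^2\gamma^2\tau^2\varsigma^2$ at step size $\gamma$. Even after tuning, the bound for DSE-SGD is no better than that of mini-batch SGD, which takes no local steps.

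We ask what uncorrected local steps can achieve under the best possible outer procedure. Our contributions are as follows (see Table 1).

- We propose **O**vershoot–**T**rain–**S**hrink (OTS), a slow method whose local loop is plain SGD. It attains the rate of mini-batch SGD with $L$ replaced by $\Lambda$. If the Hessian is $Q$-Lipschitz, one can take $\Lambda=\max\{L/\tau,\sqrt{Qs}\}$.
- We prove a matching lower bound for all randomized slow methods, including those with adaptive step sizes, local momentum and node-specific starting points.
- We separate slow correction from in-loop correction. Under smoothness alone, no slow method improves on mini-batch SGD at small $\epsilon$. Its communication term cannot be improved even if the nodes have identical Hessians.

**Table 1.** Rounds needed for $\|\nabla F\|\le\epsilon$, when $\epsilon\ll s$ and $\Delta\ge s^2/\Lambda$. Network factors and terms that vanish as $N\to\infty$ are omitted.

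| Method | Rounds |
|---|---|
| Mini-batch SGD [2] | $O(L\Delta/\epsilon^2)$ |
| DSE-SGD [1, Theorem 2], tuned | $O(L\Delta/\epsilon^2+L\Delta s/\epsilon^3)$ |
| OTS (Theorem 1) | $O(\Lambda\Delta/\epsilon^2)$ |
| Every slow method, identical Hessians (Theorem 2) | $\Omega(\Lambda\Delta/\epsilon^2)$ |
| In-loop correction, identical Hessians | $O(1+L\Delta/(\tau\epsilon^2))$ |

## 2 Related Work

SlowMo [3], FedOpt [4] and DiLoCo [5] apply an outer optimizer to accumulated local updates. Khaled et al. [6] analyze particular outer optimizers for convex problems with iid data. The bias of uncorrected steps is studied in [7, 8], and [8] reduces it by extrapolation. For non-convex Local SGD, the refined bounds of [9] use Hessian similarity and Lipschitz Hessians, but retain terms of order $R^{-2/3}$ after $R$ rounds. The lower bounds of [10, 11] concern Local SGD itself, and so leave open what another outer optimizer could do.

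Methods with in-loop correction do benefit from similar Hessians [12–15]. The algorithm-independent lower bounds of [14, 16, 17] split a hard function between nodes or hide it behind multiplicative noise. They apply to corrected methods too, so they cannot separate the two designs.

Our proofs use several earlier ideas. Local computation serves as a preconditioner in DANE [18] and FedSN [19]. Fang et al. [20] distinguish SGD runs that leave a ball from runs whose iterates can be averaged. Carmon et al. [21] exploit negative curvature when a convex analysis fails. Implicit gradient transport [22] queries extrapolated points of a nearly quadratic function.

The lower bounds use hidden chains [23] and the device of Arjevani et al. [24] for isolating the active link of a chain. The convex bound uses the smoothed maximum of linear functions [25]. To our knowledge, the new ingredients are the overshoot-and-shrink step and a gate that turns the drift of local training against it.

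## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms. The letters $c,C$ denote positive universal constants. Our $\epsilon$ bounds the gradient norm, whereas in [1] it bounds the squared norm.

**Definition 1 (Slow method).** In each round, each node $i$ makes one *run*. It is given a starting point $y_0$. For $k=0,\dots,\tau-1$ it draws a fresh sample and computes
$$v_k=\nabla f_i(y_k;\xi_k),\qquad y_{k+1}=y_k-\sum_{l\le k}c_{kl}v_l,\qquad c_{kl}\ge0.\tag{2}$$
After the round, all iterates and stochastic gradients become public. The starting points and the final output $\hat x$ are arbitrary measurable functions of the public information and a random seed. The coefficients $c_{kl}$ may also depend on the run so far.

Rule (2) covers any step sizes, norm clipping, and heavy-ball or Nesterov momentum that is reset each round. Taking $c_{kl}=0$ computes a mini-batch gradient. DSE-SGD is a slow method, as are SlowMo and FedOpt with Local SGD inside. So is DSE-MVR when $\sigma=0$, because its local direction is then $\nabla f_i$. Coordinatewise rescaling, as in Adam, is not covered.

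### 3.2 Assumptions

**Assumption 1 (Initial gap).** $F(0)-\inf F\le\Delta$.

**Assumption 2 (Smoothness).** $F$ is twice continuously differentiable and $\|\nabla^2F(x)\|\le L$ for all $x$.

**Assumption 3 (Noise).** Samples are independent, $\mathbb E\nabla f_i(x;\xi)=\nabla f_i(x)$, and $\mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2$.

**Assumption 4 (Heterogeneity).** $\|\nabla f_i(x)-\nabla F(x)\|\le\varsigma$ for all $i$ and $x$.

We call $s=\varsigma+\sigma/\sqrt\tau$ the *drift level* and assume $s>0$.

**Assumption 5 (Curvature variation at the drift scale).** $\|\nabla^2F(x)-\nabla^2F(y)\|\le\Lambda$ whenever $\|x-y\|\le s/\Lambda$.

Over a run with $\gamma\tau=1/\Lambda$, heterogeneity and noise contribute a displacement of about $s/\Lambda$. Assumption 5 controls the Hessian on that scale. It always holds with $\Lambda=2L$, and it remains true when $\Lambda$ increases.

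Assumption 4 is stronger than the mean-square version in [1]. Our algorithm needs it for only one node, and our lower-bound instances satisfy both versions.

## 4 Algorithm and Convergence Results

### 4.1 Algorithm description

Let $g$ and $H$ be the gradient and Hessian of $F$ at the current point $x$. Suppose a node runs SGD from $x+w_0$ and stays near $x$. An exponentially weighted average $\bar w$ of its displacements from $x$ then satisfies
$$(H+\mu I)\bar w\approx\mu w_0-g,$$
with an error of order $s$. Here $\mu$ is the decay rate of the weights.

With the usual choice $w_0=0$, the error overwhelms $g$ once $\|g\|\ll s$. OTS chooses $w_0$ so that the right side is $-g$ magnified to a length $a\gg s$. It then shrinks $\bar w$ by the same factor. This gives a regularized Newton step whose error is a small *fraction* of $\|g\|$. A few other candidate steps handle negative curvature and very large gradients.

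The parameters are
$$K=256,\quad\rho=\frac s\Lambda,\quad\gamma=\frac1{K\tau\Lambda},\quad\mu=K^3\Lambda,\quad a=K^2s,\quad\beta=\frac1{64\mu},\quad q=\frac1{1+\gamma\mu}.$$
Write $|v|_a=\min\{\|v\|,a\}$. An *estimate* of $\nabla F$ at a point averages $b$ fresh rounds of mini-batch gradients from all nodes. Its mean squared error is at most $\nu^2=\sigma^2/(N\tau b)$.

**Algorithm 1 (OTS).** Start from $x=0$ and repeat the following steps $n$ times.

1. Compute an estimate $\hat g$ at $x$. Let $e=\hat g/\|\hat g\|$, or any unit vector if $\hat g=0$.
2. *Overshoot.* Set $w_0=-(1-q^\tau)(a-|\hat g|_a)\,e/\mu$.
3. *Train.* Node 1 runs $w_{k+1}=w_k-\gamma\nabla f_1(x+w_k;\xi_k)$ for $0\le k<\tau$. Set $\bar w=\sum_{k<\tau}p_kw_k$, where $p_k=(1-q)q^k/(1-q^\tau)$.
4. *Shrink.* Set $d_1=(|\hat g|_a/a)\,\bar w$.
5. Draw $J$ uniformly from $\{0,\dots,\tau-1\}$. Form the candidates
$$0,\quad d_1,\quad\pm\rho\,\bar w/\|\bar w\|,\quad\pm w_J,\quad-\rho e,$$
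and discard any that are undefined or longer than $\rho$.
6. For each candidate $d$, compute an estimate $\hat g_d$ at $x+d$. Move to $x+d$ for a candidate minimizing
$$S(d)=\tfrac12\langle\hat g+\hat g_d,d\rangle+2\Lambda\|d\|^2+(1+1/K)\beta|\hat g_d|_a^2.$$

Output the starting point $\hat x$ of a uniformly random iteration.

OTS is a slow method, and each iteration uses at most $1+8b$ rounds.

### 4.2 Convergence Results for OTS

**Theorem 1.** Under Assumptions 1–5, if $\Lambda\ge L/\tau$ and $\tau\ge9$, then
$$\mathbb E\min\{\|\nabla F(\hat x)\|,s\}^2\le C\Big(\frac{\Lambda\Delta+s^2}{n}+\frac{\sigma^2}{N\tau b}\Big).$$

The proof is in Appendix A.

**Remark 1.** The bound has no error floor from heterogeneity, although the local step size does not depend on the target accuracy. It requires neither Hessian similarity nor smooth sample losses. On a connected graph, a round can be implemented with $O(\text{diameter})$ exchanges between neighbors. The constant $C$ is large, and we make no claim about practical performance.

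### 4.3 Lower Bounds for Slow Methods

Call an instance *linear* if $f_i(x;\xi)=F(x)+\langle b_i+\xi,x\rangle$, where $\sum_ib_i=0$ and $\xi$ is uniform on a finite set with mean zero. All sample losses of a linear instance have the same Hessian.

**Theorem 2.** Let $N\ge2$, $\Lambda\le2L$ and $\epsilon^2\le c\Lambda\Delta$. Consider a slow method with $R$ rounds, and suppose that either

(a) $\epsilon\le cs$ and $R\le c\Lambda\Delta/\epsilon^2$, or

(b) $R\le c\Lambda\Delta\sigma^2/(N\tau\epsilon^4)$.

Then, in sufficiently high dimension, there is an instance satisfying Assumptions 1–5 on which $\|\nabla F(\hat x)\|>\epsilon$ with probability at least $0.9$.

In case (a), the instance is linear and its Hessian is $(\Lambda^2/\epsilon)$-Lipschitz. Case (a) remains true if each node makes any fixed number of runs per round, and every iterate reveals the exact values and derivatives of all $f_i$ at that point.

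Case (b) is the sample lower bound of [24], included to obtain the same success criterion. Case (a) is the new part. Both are proved in Appendix B.

**Corollary 1 (Minimax complexity).** Let $N\ge2$, $L/\tau\le\Lambda\le2L$, $\Delta\ge s^2/\Lambda$ and $\epsilon\le cs$. Under Assumptions 1–5, the minimax number of rounds in which a slow method reaches $\|\nabla F(\hat x)\|\le\epsilon$ with probability $0.9$ is
$$\Theta\Big(\frac{\Lambda\Delta}{\epsilon^2}\Big(1+\frac{\sigma^2}{N\tau\epsilon^2}\Big)\Big).$$

*Proof.* For $\tau\ge9$, apply Theorem 1 and Markov's inequality with $n=\lceil C\Lambda\Delta/\epsilon^2\rceil$ and $b=1+\lfloor C\sigma^2/(N\tau\epsilon^2)\rfloor$, for a large enough $C$. For $\tau\le8$ we have $L\le8\Lambda$. Mini-batch SGD with step $1/L$ then suffices, since it gives $\mathbb E\|\nabla F(\hat x)\|^2\le2L\Delta/n+\nu^2$ after $n$ steps [2]. Theorem 2 gives the lower bound. ∎

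**Corollary 2 (Separation).** Let $N\ge2$, $\epsilon\le c\varsigma$ and $\epsilon^2\le cL\Delta$, and allow exact gradients at communication rounds. On $L$-smooth linear instances, every slow method needs $\Omega(L\Delta/\epsilon^2)$ rounds, however large $N$ and $\tau$ are. In-loop correction needs $O(1+L\Delta/(\tau\epsilon^2))$ rounds.

*Proof.* The first claim is Theorem 2(a) with $\Lambda=2L$. For the second, use the local directions
$$v_0=\nabla F(y_0),\qquad v_k=v_{k-1}+\nabla f_i(y_k;\xi_k)-\nabla f_i(y_{k-1};\xi_k),$$
as in [13, 14]. On a linear instance $v_k=\nabla F(y_k)$, so each round performs $\Omega(\tau)$ steps of exact gradient descent. ∎

**Remark 2.** This recursion is the local recursion of DSE-MVR with control parameter zero, except that DSE-MVR resets $v_0$ to the *local* gradient. Theorem 2(a) with $\sigma=0$ shows that no processing at communication rounds can compensate for that choice.

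**Remark 3.** For $Q$-Lipschitz Hessians, Theorem 1 applies with $\Lambda=\max\{L/\tau,\sqrt{Qs}\}$, and Theorem 2(a) applies with $\Lambda=\min\{2L,\sqrt{Q\epsilon}\}$. When $L/\tau\le\sqrt{Qs}\le L$, the two agree up to constants at $\epsilon=cs$. Thus the coefficient $\sqrt{Qs}$ of $\Delta/\epsilon^2$ cannot be improved uniformly in $\epsilon$. We do not claim tightness on this smaller class when $\epsilon\ll s$.

The same mechanism applies to convex problems.

**Theorem 3.** Let $N\ge2$. For every slow method with $R$ rounds, there is a linear instance satisfying Assumptions 3–4 with the following properties. Its objective is convex, has an $L$-Lipschitz gradient, and has a minimizer of norm at most $B$. With probability at least $0.9$,
$$F(\hat x)-\min F\ge\frac1{160}\min\Big\{\frac{LB^2}{(R+1)^2},\ \frac{sB}{R+1}\Big\}.$$

**Remark 4.** For $R\ge LB/s$, this is the rate of Nesterov's method with one exact gradient per round and no local steps. For smaller $R$, a gap remains between $sB/R$ and the $sB/\sqrt R$ term in the Local SGD bound of [11].

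## 5 Outline of the Analysis

**Upper bound.** Fix an iteration of OTS that moves from $x$ to $x^+$. Put $g=\nabla F(x)$, $H=\nabla^2F(x)$ and $\nu_0=\|\hat g-g\|$. Let $T$ be the first $k\le\tau$ with $\|w_k\|>\rho$, or $T=\tau$ if there is none. The next two lemmas use the hypotheses of Theorem 1.

**Lemma 1.** Suppose $\|g\|\le2\tau s$. Conditionally on $x$ and $\hat g$, with probability at least $1/2$ one of the following holds:

(i) $\|\bar w\|\le\rho$ and $\|g+(H+\mu I)d_1\|\le6|g|_a/K+2\nu_0$;

(ii) $\frac1\tau\sum_{k<T}\langle\nabla F(x+w_k),w_k\rangle\le-\frac K4\Lambda\rho^2$.

**Lemma 2.** The function $\Phi=F+\beta|\nabla F|_a^2$ satisfies
$$\mathbb E[\Phi(x^+)\mid x]\le\Phi(x)-\tfrac\beta4|g|_a^2+9\nu^2/\Lambda.$$

**Lower bounds.** The hard function hides a chain of directions. A new direction is visible only while an auxiliary variable $z$ is near zero. Every run drifts in $z$, and leaves this region before it can use the direction it has just found.

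Formally, a point is $(x_1,\dots,x_M,z)$ with $x_j\in\mathbb R^D$ and $z\in\mathbb R^{D+2}$. Let $u_1,\dots,u_M$ be independent uniform unit vectors in $\mathbb R^D$. Given $\theta>0$, a point is *$r$-blind* if $|\langle u_j,x_j\rangle|\le\theta\|x_j\|$ for all $j>r$.

A *gated chain* consists of functions $F^{(0)},\dots,F^{(M)}=F$, scalar features $\phi_r(x_r)$, and a set $\mathcal G$ called the gate. Each $F^{(r)}$ depends only on $u_1,\dots,u_r$. For constants $\theta>0$ and $C_0,m\ge1$ independent of $D$, we require:

- **(P1)** $F=F^{(r)}$ near every $r$-blind point that lies outside $\mathcal G$ or, when $r\ge1$, has $|\phi_r|<1/2$.
- **(P2)** $|\phi_r|<1/8$ at every $(r-1)$-blind point of $\mathcal G$.
- **(P3)** $\phi_r$ is $C_0$-Lipschitz, $\|\nabla_{x_r}F\|\le C_0$ and $\|\nabla_zF\|\le C_0m$. Moreover, $\|z\|\le4m$ on $\mathcal G$.

We build a linear instance by adding $\langle b_i+\xi,z\rangle$ to $F$. In the first two coordinates of $z$, set $b_i=\varsigma(\cos\frac{2\pi i}N,\sin\frac{2\pi i}N)$. In the other $D$ coordinates, let $\xi$ be uniform on $\{\pm\sigma e_l\}_{l\le D}$, where the $e_l$ are the standard basis vectors.

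**Lemma 3.** Suppose $s\ge40C_0^2m$ and $R<M$. For large enough $D$, the output of any $R$-round slow method on this instance is $R$-blind with probability at least $0.9$. This includes the stronger methods allowed in Theorem 2(a).

**Lemma 4.** For every $M$ there is a gated chain with $m=1$, $\theta=1/40$ and universal $C_0$ such that:

- the second and third derivatives of $F$ have norm at most $C_0$;
- $F(0)-\inf F\le C_0M$;
- $\|\nabla F\|>1/2$ at every $(M-1)$-blind point.

## 6 Conclusion

The value of uncorrected local steps is governed by how much the curvature changes over the distance that a node drifts. When this change is small, a suitable outer procedure turns plain local SGD into a preconditioner and saves rounds. When it is comparable to $L$, no outer procedure saves rounds in the worst case, even with identical Hessians. The gaps in Remarks 3 and 4, and coordinatewise adaptive local optimizers, remain open.

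## Appendix

### A. Convergence Proof of Algorithm 1

#### A.1 Facts

For $\|w\|\le\rho$, Assumption 5 gives
$$\|\nabla F(x+w)-g-Hw\|\le\Lambda\|w\|,\qquad\big|F(x+w)-F(x)-\langle g,w\rangle-\tfrac12w^\top Hw\big|\le\tfrac\Lambda2\|w\|^2.\tag{3}$$
The parameter choices and $L\le\tau\Lambda$ give
$$\gamma L\le\frac1K,\quad\gamma\tau s=\frac\rho K,\quad\gamma^2\tau(\varsigma^2+\sigma^2)\le\frac{\rho^2}{K^2},\quad\|w_0\|\le\frac\rho K,\quad\beta a^2=4\Lambda\rho^2.\tag{4}$$
Since $\gamma\mu\tau=K^2$, Bernoulli's inequality gives $q^{-\tau}\ge1+K^2$. Hence
$$\frac{q^\tau}{1-q^\tau}\le\frac1{K^2},\qquad\sum_kp_k^2\le p_0\le\frac{2K^2}\tau.\tag{5}$$

#### A.2 Proof of Lemma 1

Put $y_k=x+w_k$ and write the stochastic gradient as $v_k=\nabla F(y_k)+h_k+\eta_k$. Here $\|h_k\|\le\varsigma$, and the $\eta_k$ are martingale differences with conditional variance at most $\sigma^2$.

*Step 1: a good event.* Let $\mathbb E_k$ denote expectation given the run up to $y_k$. The identity $2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2$ gives
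$$\langle\nabla F(y_k),\mathbb E_kv_k\rangle\ge\tfrac12(\mathbb E_k\|v_k\|^2-\sigma^2-\varsigma^2).$$
By smoothness and $\gamma L\le1/2$,
$$\mathbb E_kF(y_{k+1})\le F(y_k)-\tfrac\gamma4\mathbb E_k\|v_k\|^2+\tfrac\gamma2(\sigma^2+\varsigma^2).\tag{6}$$

We have $T\ge1$ and $\gamma\|g\|\le2\rho/K$. Thus $\gamma\|\nabla F(y_k)\|\le3\rho/K$ for $k<T$. Bounding one term by the sum over all $k$, (4) also gives $\gamma^2\mathbb E\|h_{T-1}+\eta_{T-1}\|^2\le\rho^2/K^2$. Therefore $\mathbb E\|w_T\|^2\le4\rho^2$. Expanding $F$ around $x$ by smoothness yields
$$\gamma\,\mathbb E[F(y_0)-F(y_T)]\le3\rho\gamma\|g\|+\tfrac52\gamma L\rho^2\le8.5\rho^2/K.$$
Summing (6) up to the stopping time $T$ gives $\gamma^2\mathbb E\sum_{k<T}\|v_k\|^2\le36\rho^2/K$.

Define
$$Z=\|w_0\|^2+\gamma^2\sum_{k<T}\|v_k\|^2+2\gamma\Big|\sum_{k<T}\langle h_k+\eta_k,w_k\rangle\Big|.$$
The last term has expectation at most $2\gamma\rho(\tau\varsigma+\sqrt\tau\sigma)=2\rho^2/K$. So $\mathbb EZ\le39\rho^2/K$.

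By (5), the average $\bar\eta=\sum_kp_k\eta_k$ satisfies $\mathbb E\|\bar\eta\|^2\le2K^2s^2=2a^2/K^2$. Markov's inequality shows that
$$Z\le\rho^2/2\quad\text{and}\quad\|\bar\eta\|\le4a/K$$
hold together with probability at least $1-78/K-1/8>1/2$. We work on this event.

*Step 2: the run leaves the ball.* Suppose $\|w_T\|>\rho$. Summing $\|w_{k+1}\|^2-\|w_k\|^2$ gives
$$\rho^2<Z-2\gamma\sum_{k<T}\langle\nabla F(y_k),w_k\rangle.$$
Since $1/(\gamma\tau)=K\Lambda$, this proves (ii).

*Step 3: the run stays in the ball.* Otherwise $\|w_k\|\le\rho$ for all $k\le\tau$, and so $\|\bar w\|\le\rho$. Multiply $w_{k+1}-w_k=-\gamma v_k$ by $q^{k+1}$ and sum over $k<\tau$. Using $1-q=q\gamma\mu$, we obtain
$$\sum_kp_kv_k+\mu\bar w=\frac{\mu(w_0-q^\tau w_\tau)}{1-q^\tau}.$$
By (3), $\sum_kp_kv_k$ is within $\varsigma+\Lambda\rho\le2s$ of $g+H\bar w+\bar\eta$. The choice of $w_0$ and (5) now give
$$(H+\mu I)\bar w=-(a-|\hat g|_a)e-g+r,\qquad\|r\|\le\frac{\mu\rho}{K^2}+2s+\frac{4a}K\le\frac{6a}K.$$

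Let $t=|\hat g|_a/a$. Whether $t<1$ or $t=1$, we have $t(a-|\hat g|_a)e=(1-t)\hat g$. Multiplying the last identity by $t$ gives
$$g+(H+\mu I)d_1=(1-t)(g-\hat g)+tr.$$
Its norm is at most $\nu_0+6|\hat g|_a/K\le2\nu_0+6|g|_a/K$. This proves (i). ∎

#### A.3 Proof of Lemma 2

*Step 1: the score is reliable.* Let $\hat\nu$ be the largest error among the at most eight estimates in this iteration, so $\mathbb E\hat\nu^2\le8\nu^2$. For a candidate $d$, (3) gives
$$\big|\tfrac12\langle\hat g+\hat g_d,d\rangle-(F(x+d)-F(x))\big|\le\Lambda\|d\|^2+\hat\nu\|d\|\le2\Lambda\|d\|^2+\frac{\hat\nu^2}{4\Lambda}.$$
The numbers $|\hat g_d|_a$ and $|\nabla F(x+d)|_a$ differ by at most $\hat\nu$. The square of either is thus at most $1+1/K$ times the square of the other, plus $(1+K)\hat\nu^2$. Define
$$U(d)=F(x+d)-F(x)+4\Lambda\|d\|^2+(1+3/K)\beta|\nabla F(x+d)|_a^2.$$
The preceding bounds give
$$\Phi(x+d)-F(x)-\frac{\hat\nu^2}{2\Lambda}\le S(d)\le U(d)+\frac{\hat\nu^2}{2\Lambda}.$$
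With $U^*$ the minimum of $U$ over the candidates, it follows that
$$\Phi(x^+)\le F(x)+U^*+\hat\nu^2/\Lambda.\tag{7}$$

*Step 2: some candidate is good.* By (4), the last term of $U(d)$ is at most $8\Lambda\rho^2$.

First suppose $\|g\|>2\tau s$. We have $\langle g,e\rangle\ge\|g\|-2\nu_0$ and $2\rho\nu_0\le\Lambda\rho^2+\nu_0^2/\Lambda$. Smoothness and $\tau\ge9$ give
$$U(-\rho e)\le(-2\tau+\tau/2+13)\Lambda\rho^2+\nu_0^2/\Lambda\le\nu_0^2/\Lambda.$$

Now suppose $\|g\|\le2\tau s$, and consider the outcomes in Lemma 1.

*Outcome (i), with $\bar w^\top H\bar w\ge-\mu\|\bar w\|^2$.* Put $r'=g+(H+\mu I)d_1$. By (3),
$$F(x+d_1)-F(x)\le-\tfrac{\mu-\Lambda}2\|d_1\|^2+\|r'\|\|d_1\|,\qquad\|\nabla F(x+d_1)\|\le2\mu\|d_1\|+\|r'\|.$$
The last term of $U(d_1)$ is therefore at most $\frac\mu4\|d_1\|^2+\|r'\|^2/(16\mu)$. Also, $\frac92\Lambda\le\frac\mu8$ and $\|r'\|\|d_1\|\le\frac\mu8\|d_1\|^2+2\|r'\|^2/\mu$. Hence
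$$U(d_1)\le\frac{3\|r'\|^2}\mu\le\frac{216|g|_a^2}{K^2\mu}+\frac{24\nu_0^2}\mu\le\frac\beta4|g|_a^2+\frac{\nu_0^2}\Lambda.$$

*Outcome (i), with $\bar w^\top H\bar w<-\mu\|\bar w\|^2$.* By (3), the average of $U$ over $\pm\rho\bar w/\|\bar w\|$ is at most $-\mu\rho^2/2+13\Lambda\rho^2<0$.

*Outcome (ii).* For $k<T$, both bounds in (3) give
$$\tfrac34U(w_k)+\tfrac14U(-w_k)\le\tfrac12\langle\nabla F(x+w_k),w_k\rangle+13\Lambda\rho^2.$$
If $J\ge T$, use $U(0)\le8\Lambda\rho^2$ instead. Averaging over $J$ yields $\mathbb E_JU^*\le(-K/8+13)\Lambda\rho^2<0$.

*Step 3: averaging.* In all cases, with probability at least $1/2$ we have $\mathbb E_JU^*\le\frac\beta4|g|_a^2+\nu_0^2/\Lambda$. Moreover, $U^*\le U(0)=(1+3/K)\beta|g|_a^2$ always holds. Therefore
$$\mathbb EU^*\le\tfrac34\beta|g|_a^2+\nu^2/\Lambda.$$
Substituting into (7) proves the lemma. ∎

#### A.4 Proof of Theorem 1

Sum Lemma 2 over the $n$ iterations and use $\Phi(0)-\inf\Phi\le\Delta+\beta a^2$. This gives
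$$\mathbb E|\nabla F(\hat x)|_a^2\le\frac{4\Delta/\beta+4a^2}{n}+\frac{36\nu^2}{\beta\Lambda}.$$
The claim follows from $1/\beta=64K^3\Lambda$ and $a=K^2s\ge s$. ∎

### B. Proofs of the Lower Bounds

Probabilities below include the choice of $u_1,\dots,u_M$. Averaging over this choice gives a fixed hard instance.

#### B.1 Proof of Lemma 3

*Step 1: a good event.* Draw the seed and all samples in advance. For each $r<M$, consider the auxiliary execution in which $F$ is replaced by $F^{(r)}$. Its iterates and output are independent of $u_{r+1},\dots,u_M$. For any fixed $x_j$, Chebyshev's inequality gives
$$\Pr\big(|\langle u_j,x_j\rangle|>\theta\|x_j\|\big)\le\frac1{\theta^2D}.$$
The number of points does not depend on $D$. So the following two events have probability tending to one as $D\to\infty$:

- **(E1)** For every $r<M$, all iterates and the output of the $r$-th auxiliary execution are $r$-blind.
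- **(E2)** Within every run, the $\tau$ samples lie in distinct coordinates.

Assume both. Call a point *$r$-shielded* if it satisfies the hypothesis of (P1). By (P2), an $(r-1)$-blind point is $r$-shielded. In particular, an $(r-1)$-shielded point is $r$-shielded.

We use the following consequence of (P1) and (E1).

(∗) If every iterate observed before a point is chosen is $r$-shielded, then that point is $r$-blind.

Indeed, all those observations agree with the $r$-th auxiliary execution, so the chosen point agrees with it too.

*Step 2: a run moves little between visits to the gate.* Suppose iterates $k_0<k$ of a run on node $i$ both lie in $\mathcal G$. By (2),
$$y_k-y_{k_0}=-\sum_{l<k}\omega_lv_l,\qquad\omega_l\ge0.$$
Put $\omega=\sum_l\omega_l$. By (E2) and Cauchy–Schwarz,
$$\Big\|\sum_l\omega_l(b_i+\xi_l)\Big\|^2=\varsigma^2\omega^2+\sigma^2\sum_l\omega_l^2\ge\Big(\varsigma^2+\frac{\sigma^2}\tau\Big)\omega^2\ge\frac{s^2\omega^2}2.$$
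The $z$-blocks of the two iterates differ by at most $8m$. By (P3),
$$8m\ge\omega(s/\sqrt2-C_0m)\ge27C_0^2m\,\omega.$$
So every feature $\phi_r$ changes by at most $C_0^2\omega\le8/27<3/8$ between the two iterates.

*Step 3: induction over rounds.* We show that every iterate of round $r\ge1$ is $r$-shielded. By induction, all iterates of earlier rounds are $(r-1)$-shielded. Fix a run of round $r$.

An $(r-1)$-blind point outside $\mathcal G$ is $(r-1)$-shielded. Applying (∗) step by step shows that the iterates are $(r-1)$-blind up to and including the first visit to $\mathcal G$.

At that visit, $|\phi_r|<1/8$ by (P2). By Step 2, $|\phi_r|<1/2$ at every later visit. Hence any $r$-blind iterate of this run is $r$-shielded. Applying (∗) step by step again shows that all its iterates are $r$-shielded.

A final application of (∗) shows that the output is $R$-blind. ∎

#### B.2 Proof of Lemma 4

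For an interval $I$, let $\chi_I$ be a fixed smooth nondecreasing function that equals $0$ to the left of $I$ and $1$ to its right. Define
$$\phi_0=1-\chi_{[3,4]}(\|z\|),\qquad\phi_j=\langle u_j,x_j\rangle\big(1-\chi_{[3,4]}(\|x_j\|)\big)\in[-4,4],$$
$$W(v)=\int_0^{\|v\|}\chi_{[2,3]},\qquad P(t)=\int_0^t\chi_{[1/8,1/4]}\,(1-\chi_{[1,2]}),$$
$$V_j=\sum_{1\le i<j}\big(1-\chi_{[1/2,1]}(\phi_i)\big)^2,\qquad\Theta=\sum_{j=1}^M\phi_j\big(1-\chi_{[1/4,1/2]}(\phi_j)\big)\big(1-\chi_{[0,1]}(V_j)\big).$$
With constants $A,A'$ chosen below, set
$$\Psi=-A\sum_{j=1}^MP(\phi_j)-\phi_0\Theta,\qquad F=\Psi+A'\Big(W(z)+\sum_{j=1}^MW(x_j)\Big).$$
Let $\mathcal G=\{\|z\|\le4\}$. Obtain $F^{(r)}$ by replacing $u_j$ with $0$ for all $j>r$.

*Derivative bounds.* First regard $\Theta$ and $\Psi$ as functions of the features. The $j$-th term of $\Theta$ vanishes with all its derivatives unless $\phi_j<1/2$ and $\phi_i>1/2$ for all $1\le i<j$. So at most one term contributes at any point.

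Where $V_j\le1$, we have $\|\nabla V_j\|^2\le CV_j\le C$. The higher derivatives of $V_j$ are diagonal tensors with bounded entries. Thus $\Theta$ and its first three derivatives have norm at most $C$. Choose a universal $A\ge1+\sup|\partial_j\Theta|$. Then $\Psi$ has bounded partial derivatives, and its second and third derivatives have bounded operator norm.

Each feature depends on its own block and has bounded derivatives. Along a unit direction, the first derivative of the feature vector therefore has bounded $\ell_2$ norm. Its second and third derivatives have bounded $\ell_1$ norm.

By the chain rule, the following are bounded by universal constants in the original variables: the second and third derivatives of $\Psi$, each block of $\nabla\Psi$, and the full gradient $\nabla(\phi_0\Theta)$. Choose $A'$ to exceed the bound on the blocks of $\nabla\Psi$ by one. The function $W$ has bounded derivatives of orders one to three. This proves (P3) and the derivative bounds for $F$, with a universal $C_0$ that we also take to bound $\|\nabla(\phi_0\Theta)\|$.

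*Initial gap.* We have $F(0)=0$ and $F\ge-2AM-4$. Enlarge $C_0$ if needed.

*Properties (P1) and (P2).* At an $r$-blind point, $|\phi_j|\le4\theta<1/8$ for all $j>r$. This gives (P2), and shows that $P(\phi_j)$ vanishes nearby for $j>r$. Outside $\mathcal G$, the factor $\phi_0$ vanishes nearby. If $|\phi_r|<1/2$, all terms of $\Theta$ with $j>r$ vanish nearby, and the others involve only $u_1,\dots,u_r$. This gives (P1).

*Large gradient.* If some block has norm at least $3$, the gradient in that block has norm at least $1$, by the choice of $A'$. Otherwise $\phi_0=1$ and $\phi_j=\langle u_j,x_j\rangle$ nearby.

At an $(M-1)$-blind point of this kind, some index $j\ge1$ has $\phi_j\le1$ and $\partial_j\Psi\le-1$. If some $\phi_j$ lies in $[1/4,1]$, this follows from $P'(\phi_j)=1$ and the choice of $A$. If none does, take the first $j\ge1$ with $\phi_j<1/4$. It exists because $\phi_M<1/8$. Then $\Theta=\phi_j$ nearby, and $P'\ge0$ gives the claim.

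For this $j$,
$$\nabla_{x_j}F=-\alpha u_j+A'\nabla W(x_j),\qquad\alpha\ge1.$$
The second term is a nonnegative multiple of $x_j$, of some length $\alpha'$. It is nonzero only if $\|x_j\|>2$, and then $\langle u_j,x_j\rangle/\|x_j\|\le1/2$. Hence
$$\|\nabla_{x_j}F\|^2\ge\alpha^2-\alpha\alpha'+\alpha'^2\ge3/4.\qquad∎$$

#### B.3 Proof of Theorem 2

Take $F$ from Lemma 4 with $M=\lfloor\Lambda\Delta/(8C_0^2\epsilon^2)\rfloor$, and put $\ell=\Lambda/(2C_0)$. For small $c$ we have $M\ge1$. Use the objective
$$\tilde F(w)=\frac{4\epsilon^2}\ell F\Big(\frac{\ell w}{2\epsilon}\Big).$$
Its initial gap is at most $\Delta$. Its Hessian has norm at most $\Lambda/2$ and is $(\Lambda^2/\epsilon)$-Lipschitz. So Assumptions 1, 2 and 5 hold. Its gradient exceeds $\epsilon$ at every $(M-1)$-blind point. Rescaling preserves rule (2), and a perturbation of $\nabla\tilde F$ corresponds to a perturbation of $\nabla F$ divided by $2\epsilon$.

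(a) For small $c$ we have $R<M$ and $s/(2\epsilon)\ge40C_0^2$. Lemma 3 applies and proves the claim.

(b) Following [24], give all nodes the same sample loss, obtained by multiplying the term $\phi_0\Theta$ by $\xi/p$. Here $\xi$ is Bernoulli with mean $p=\min\{1,4C_0^2\epsilon^2/\sigma^2\}$. After rescaling, the variance is at most $4\epsilon^2C_0^2(1-p)/p\le\sigma^2$.

Order the $N\tau R$ evaluations by round, then by run, then by step. If $\xi=0$, the answer at an $r$-blind point agrees with the $r$-th auxiliary instance. If $\xi=1$, the same holds at an $(r-1)$-blind point.

On the event (E1) for this oracle, induction shows that a point chosen after $r<M$ occurrences of $\xi=1$ is $r$-blind. The expected total number of occurrences is $pN\tau R\le M/20$ for small $c$. By Markov's inequality, for large $D$ the output is $(M-1)$-blind with probability at least $0.9$. ∎

#### B.4 Proof of Theorem 3

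Let $M=R+1$, $x=(x_1,\dots,x_M)$, $\phi_j=\langle u_j,x_j\rangle$ and $\pi_j(x)=\phi_j+2M-j$. Define
$$h^{(r)}(x,z)=\max\Big\{\sqrt M\|z\|,\ \ \|x\|-2M^{3/2},\ \ \max_{j\le r}\pi_j(x)\Big\},$$
$$F^{(r)}(w)=\min_{w'}\big\{h^{(r)}(w')+5\|w-w'\|^2\big\}.$$
Each $F^{(r)}$ is a Moreau envelope, so it is convex with a $10$-Lipschitz gradient. This gradient equals $10(w-w')$ at the minimizer $w'=(x',z')$, and is a subgradient of $h^{(r)}$ there. Hence $\|x-x'\|\le0.1$ and $\|z-z'\|\le0.1\sqrt M$.

Set
$$C_0=1,\quad m=\sqrt M,\quad\theta=\frac1{100M^{3/2}},\quad\mathcal G=\{\|x\|\le5M^{3/2},\ \|z\|\le4\sqrt M\}.$$
Properties (P2) and (P3) follow directly.

For (P1), take an $r$-blind point and its minimizer $w'$ for $F^{(r)}$. Suppose $\pi_j(x')\ge h^{(r)}(w')$ for some $j>r$. We compare $\pi_j(x')$ with the three parts of the maximum.

- The second part gives $(1-\theta)\|x\|\le4M^{3/2}$. Thus $\|x\|\le5M^{3/2}$ and $\pi_j(x')\le2M-j+0.15$.
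- The first part then gives $\|z'\|\le2\sqrt M$, so the point lies in $\mathcal G$.
- If $r\ge1$, the inequality $\pi_r(x')\le\pi_j(x')$ gives $\phi_r\le-0.75$ at the original point.

Under the hypothesis of (P1), every omitted piece is therefore strictly below $h^{(r)}$ at $w'$. Since $w'$ depends continuously on $w$, we have $F=F^{(r)}$ nearby. This proves (P1).

The function $F=F^{(M)}$ has minimum $0$, attained at $x_j=-2Mu_j$, $z=0$. This point has norm $2M^{3/2}$. At an $R$-blind point, $F>M/2$. Indeed, $\pi_M(x')\ge M-0.15$ if $\|x\|\le5M^{3/2}$, and otherwise $\|x'\|-2M^{3/2}\ge M$.

Finally, let $\delta$ be the bound in Theorem 3 and rescale to
$$\tilde F(w)=\frac{2\delta}MF\Big(\frac{2M^{3/2}w}B\Big).$$
This function has a minimizer of norm $B$, and its smoothness constant is at most $80\delta M^2/B^2\le L$. Gradients are scaled by $4\delta\sqrt M/B$. The hypothesis of Lemma 3 thus becomes $s\ge160\delta M/B$, which holds by the choice of $\delta$. With probability at least $0.9$ the output is $R$-blind, and its error then exceeds $\delta$. ∎
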